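# A Conditional Quadratic-Time Lower Bound for Consistent Clustering of Group-wise Linear Regressions with Unequal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The join-two-together (JTT) method of Ohishi and Oda (2025) clusters $m$ normal linear regressions with $p$ explanatory variables and a common error variance. On the complete graph it compares all pairs of groups, and it can be tuned to attain the minimax separation $\sqrt{p\log m}+\log m$, measured by the non-centrality parameter, for arbitrary designs. We show that its quadratic cost cannot be removed without a statistical loss. Suppose that the Gram matrices of the groups agree up to a factor $\kappa\le m$. Under the orthogonal vectors hypothesis, for $\log m\ll p\le m^{1/3}$ and any fixed $\gamma>0$, a consistent method with running time $O(m^{2-\gamma})$ needs a separation of order at least $\sqrt{\kappa p\log m}+\kappa\log m$. Conversely, for $\gamma<1/3$ and known $\kappa$, we construct a method that uses $m^{2-\gamma}p^{O(1)}$ arithmetic operations and is consistent within a factor $O(p^{4\gamma}\log^5m)$ of this bound.

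## 1 Introduction

Consider $m$ independent regressions

$$y_j\sim N_{n_j}(X_j\beta_j,\sigma^2I_{n_j}),\qquad j\in V=\{1,\dots,m\},\tag{1}$$

where $X_j$ is a known $n_j\times p$ matrix of rank $p$. Two groups belong to the same cluster if their coefficient vectors coincide. To find the clusters, Ohishi and Oda (2025) proposed the join-two-together (JTT) method. For each edge of a given graph on $V$, it uses a generalized $C_p$ ($GC_p$) criterion to decide whether the two end groups should be pooled. They proved that the method is consistent in high dimensions, without requiring the Gram matrices $M_j=X_j'X_j$ to be equal. They also stressed its low cost, which is $O(m^2)$ comparisons on the complete graph.

We ask how far the accuracy and the cost can be improved together. We work on the complete graph, as in their simulations. Let $\delta$ be the smallest non-centrality parameter between groups in different clusters, and put

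$$L=\log m,\qquad \psi(x)=\sqrt{px}+x .$$

Accuracy alone leaves no room beyond a constant factor. A suitably tuned JTT method is consistent when $\delta$ is a large multiple of $\psi(L)$, and no method is consistent when it is a small multiple (Section 2). The cost looks less rigid, because similar pairs of vectors can often be found without inspecting all pairs.

Whether this is possible turns out to depend on how much the designs differ. Suppose that

$$M_k\preceq\kappa M_\ell\qquad(k,\ell\in V).\tag{2}$$

The constant $\kappa$ does not affect the minimax rate. We prove that it governs the rate of subquadratic methods.

- **Lower bound (Theorem 1).** Assume the orthogonal vectors (OV) hypothesis, $L\ll p\le m^{1/3}$ and $\kappa\le m$. A consistent method with running time $O(m^{2-\gamma})$ needs $\delta\gtrsim\psi(\kappa L)$. This exceeds the separation needed by the JTT method by a factor of order at least $\sqrt\kappa$.
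- **Upper bound (Theorem 2).** For $\gamma<1/3$ and known $\kappa$, a screened JTT method uses $m^{2-\gamma}p^{O(1)}$ arithmetic operations and is consistent when $\delta\gtrsim\psi(\kappa p^{4\gamma}L^6)$.

When $L=p^{o(1)}$, $p=m^{o(1)}$, and $\kappa$ and $\delta$ are powers of $p$, these results locate the boundary between quadratic and subquadratic time exactly, under the OV hypothesis (Corollary 2).

Several lines of earlier work are close to ours. Even et al. (2024) found the minimax separation for balanced isotropic Gaussian mixtures, which correspond to $\kappa=1$. They also gave low-degree evidence of a gap between polynomial-time and unrestricted methods. Our gap lies inside polynomial time and rests on a worst-case hypothesis. Zhang et al. (2014) derived a gap for sparse regression from a worst-case hypothesis by placing a hard instance in the design matrix, and we adopt that idea. Rubinstein (2018) proved near-quadratic lower bounds for approximate closest pairs. Those bounds concern worst-case points and do not by themselves apply to data drawn from (1), but his communication protocol is an ingredient of our proof.

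On the algorithmic side, Valiant (2015), Karppa et al. (2018) and Alman (2019) find a correlated pair in subquadratic time when most other pairs are nearly uncorrelated. Abdullah et al. (2014) and Kannan et al. (2026) study nearest neighbours for low-dimensional points observed with isotropic noise. In (1), the coefficient vectors are arbitrary and each pair of groups has its own metric. To our knowledge, neither the lower bound nor the threshold $\sqrt{\kappa p}+\kappa$ has appeared before.

Section 2 fixes the framework and the hypothesis. Section 3 states the two theorems, Section 4 works out an example, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Preliminaries

Let $\hat\beta_j=M_j^{-1}X_j'y_j$ and $N=\sum_jn_j-mp$, and let $s^2$ be the total residual sum of squares divided by $N$. The statistics $\hat\beta_j\sim N_p(\beta_j,\sigma^2M_j^{-1})$ and $Ns^2/\sigma^2\sim\chi^2(N)$ are independent and jointly sufficient. With $A_{k\ell}=(M_k^{-1}+M_\ell^{-1})^{-1}$, define

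$$U_{k\ell}=\frac{(\hat\beta_k-\hat\beta_\ell)'A_{k\ell}(\hat\beta_k-\hat\beta_\ell)}{s^2},\qquad
\delta_{k\ell}=\frac{(\beta_k-\beta_\ell)'A_{k\ell}(\beta_k-\beta_\ell)}{\sigma^2}.$$

Here $\delta_{k\ell}$ is the non-centrality parameter of Ohishi and Oda (2025), and $s^2U_{k\ell}/\sigma^2\sim\chi^2(p,\delta_{k\ell})$. Pooling groups $k$ and $\ell$ changes the $GC_p$ criterion with penalty $\alpha$ by $U_{k\ell}-\alpha p$. The JTT method therefore selects the edges with $U_{k\ell}\le\alpha p$ and returns the connected components. Writing $\|v\|_j^2=v'M_jv$ and minimizing a quadratic function, we also have

$$\sigma^2\delta_{k\ell}=\min_{c\in\mathbb R^p}\left\{\|\beta_k-c\|_k^2+\|\beta_\ell-c\|_\ell^2\right\}.\tag{3}$$

Let $\mathcal P(\kappa,\delta)$ be the class of models (1) that satisfy (2), $N\ge\max(m,p)$, and

$$\beta_k\ne\beta_\ell\ \Longrightarrow\ \delta_{k\ell}\ge\delta .$$

The number and sizes of the clusters are unrestricted. All limits are taken as $m\to\infty$, and $p$, $\kappa$ and $\delta$ may depend on $m$. A method is *consistent* on a class if its probability of returning the true clusters tends to 1 uniformly over the class.

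Ohishi and Oda (2025) assume $m=O(n_0)$, where $n_0=\min_jn_j$. We drop this condition. Under it, reading the responses already takes time of order at least $m^2$, so the number of comparisons matters mainly when it fails.

The following elementary bound is our benchmark (see Appendix A.1).

**Proposition 1.** *Let $\alpha p=p+110\psi(L)$ and $\delta\ge600\psi(L)$. For every $\kappa$, with probability tending to 1 uniformly over $\mathcal P(\kappa,\delta)$, the JTT method decides all pairs correctly.*

The order $\psi(L)$ is optimal. Apply Theorem 4 of Even et al. (2024) with $M_j=I_p$ and $\lfloor2m/9\rfloor$ clusters. It gives absolute constants $c,c'>0$ such that, for large $m$, every method errs with probability at least $c'$ on some member of $\mathcal P(1,c\psi(L))$.

We next specify the computational setting. A method receives $(\hat\beta_j,M_j)_{j\in V}$, $s^2$, $N$ and $\kappa$. Time is measured on a random-access machine that can also perform the four arithmetic operations, square roots and comparisons on real numbers, and can draw uniform, normal and exponential variables. The JTT method takes time $O(m^2p^3)$.

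**Assumption OV.** For every $\varepsilon>0$ there is $C>0$ with the following property. No randomized algorithm with error probability at most $1/3$ and running time $O(n^{2-\varepsilon})$ can decide, given two lists of $n$ vectors in $\{0,1\}^{\lceil C\log n\rceil}$, whether some vector of the first list is orthogonal to some vector of the second.

The assumption is made for the machine on which the method runs. Our reduction does not depend on real arithmetic. For ordinary word-RAM methods that read the data rounded to $m^{o(1)}$ bits, the ordinary word-RAM form of the assumption suffices. That form follows from the strong exponential time hypothesis for randomized algorithms (Williams, 2005).

## 3 Main results

### 3.1 Lower bound

In statements that use Assumption OV, $p$ and $\kappa$ are integer sequences computable from $m$ in time $O(m)$. The next theorem is proved in Appendix A.2.

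**Theorem 1.** *Suppose that Assumption OV holds. For each $\gamma\in(0,1/3]$ there are $c_\gamma,C_\gamma>0$ with the following property. If $C_\gamma L\le p\le m^{1/3}$ and $1\le\kappa\le m$, then no method with running time $O(m^{2-\gamma})$ is consistent on*

$$\mathcal P\Big(\kappa,\ c_\gamma\big\{\sqrt{\kappa p\log m}+\kappa\log m\big\}\Big).$$

*Moreover, no such method succeeds with probability at least $m^{-\gamma/20}$ throughout this class for all large $m$. This remains true if $\sigma=1$ is known, $n_j=2p$, every $M_j$ is diagonal with diagonal entries in $\{1,\kappa\}$, and the true partition consists of one pair and $m-2$ singletons.*

In the construction, each group measures some coefficients precisely and the others imprecisely. An imprecise coordinate acts like a wildcard in the partial match problem, whose relation to orthogonal vectors is well known (Abboud et al., 2015). The two groups that share a coefficient vector are the only two with no precise coordinate in common.

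The difficulty is that the reduction must simulate data in which these two groups are equal, without knowing which two they are. We let it simulate all groups independently. Because the precise coordinates of the hidden pair are disjoint, the likelihood ratio between the correct law and the simulated law stays under control up to a separation of order $\psi(\kappa L)$.

Since $\psi(\kappa L)\ge\sqrt\kappa\,\psi(L)$, Theorem 1 and Proposition 1 give the following.

**Corollary 1.** *Suppose that Assumption OV holds, $p/L\to\infty$ and $p\le m^{1/3}$. Let $\kappa\le m$ tend to infinity, however slowly. For all constants $C\ge600$ and $\gamma>0$, the JTT method is consistent on $\mathcal P(\kappa,C\psi(L))$, and no method with running time $O(m^{2-\gamma})$ is. For a given $\gamma\le1/3$, any constant $\kappa\ge(C/c_\gamma)^2$ suffices.*

The hard designs need not be close to singular. Multiply every $X_j$ by $\sqrt{n_0}$ and divide every $\beta_j$ by it, which leaves the problem unchanged. Then $M_j\succeq n_0I_p$, so Assumptions A1 and A2 of Ohishi and Oda (2025) hold. In addition, $A_{k\ell}\preceq n_0\kappa I_p/2$. If $\kappa\le L$, distinct coefficient vectors therefore satisfy $n_0\|\beta_k-\beta_\ell\|^2\ge c_\gamma\sqrt{2n_0}$, which is their Assumption A3 with $c_3=1/2$.

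### 3.2 A screened JTT method

We now show that the dependence on $\kappa$ and $p$ in Theorem 1 is essentially correct. Squared distances in one common metric are too crude for this purpose, since their noise can be of order $\kappa\sqrt p$ on the scale of $\delta$. For a centre $c\in\mathbb R^p$, we use instead

$$w_\ell(c)=\frac{M_\ell(\hat\beta_\ell-c)}{\|\hat\beta_\ell-c\|_\ell},\qquad G_{k\ell}(c)=(\hat\beta_k-c)'w_\ell(c),$$

with $w_\ell(c)=0$ if $\hat\beta_\ell=c$. Unlike $U_{k\ell}$, the score $G_{k\ell}(c)$ is an inner product of a vector attached to $k$ and a vector attached to $\ell$. The method first splits the groups into cells in which few scores are large. It then locates the large scores by matrix multiplication.

Fix $\gamma\in(0,1/3)$. Since $1/4<0.3(1-\gamma/2)$, we can fix $\gamma'\in(\gamma,1/3)$ with

$$\gamma'/(4\gamma)<0.3(1-\gamma'/2).\tag{4}$$

Put

$$T=s\sqrt\kappa L^3,\qquad \pi=m^{-2/3},\qquad\rho=\frac1{8(p+2)^2},\qquad g=\lceil m^{\gamma'/2}\rceil .$$

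Let $t$ be the least odd integer with $t\ge(p+10)L/\rho^2$, and let $m_1=\sqrt m+2(t+1)/\rho$. Let $r$ be the least positive integer with $(2p^{2\gamma})^r\ge gL^2$.

A point is a *$2\rho$-centerpoint* of a finite set if every closed halfspace containing it contains at least a fraction $2\rho$ of the set. A randomized algorithm finds one with failure probability at most $m^{-10}$ in time polynomial in $p$ and $L$ (Har-Peled and Jones, 2019, Theorem 3.8, improving Clarkson et al., 1996).

To *compare* two groups means to apply the rule of Proposition 1 and to record the edge if it is selected. One *round* starts with the cell $V$ and treats each cell $B$ as follows.

1. If $|B|\le m_1$, compare all pairs in $B$ and stop.
2. Draw a uniformly random $t$-subset $S\subset B$ and a uniformly random $i\in B\setminus S$. Compare each of these $t+1$ groups with all groups in $B$. Compute a $2\rho$-centerpoint $c$ of $\{\hat\beta_j:j\in S\}$, and put $B'=B\setminus(S\cup\{i\})$.
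3. With probability $\pi$, declare $(B',c)$ a *leaf* and stop.
4. Otherwise let $w=\pm w_i(c)$ with a random sign, and put $z_j=(\hat\beta_j-c)'w$. Let $\mu$ be the median of $\{z_j:j\in S\}$, and draw an exponential variable $\xi$ with mean $TL^{-5/4}$. Treat recursively the two cells
$$B_1=\{j\in B':z_j>\mu+(T/2-\xi)_+\},\qquad B_0=B'\setminus B_1 .$$

The round then processes each leaf $(B',c)$.

5. Compare a minimizer of $\|\hat\beta_j-c\|_j$ over $j\in B'$ with all groups in $B'$.
6. Divide $B'$ into $\lceil|B'|/g\rceil$ blocks of size at most $g$, and compare all pairs within each block. Draw independent random signs $\epsilon_j$. For distinct blocks $I$ and $J$, compute
$$H_{IJ}=\sum_{k\in I}\sum_{\ell\in J}\epsilon_k\epsilon_\ell\{G_{k\ell}(c)/T\}^r ,$$
and compare all pairs in $I\times J$ if $|H_{IJ}|\ge gL^2$.

The *screened JTT method* performs $\lceil20L\rceil$ independent rounds and returns the connected components of the recorded edges.

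Step 6 is the amplification and aggregation technique of Valiant (2015) and Karppa et al. (2018), with the random signs of Alman (2019). Exponentially distributed cuts are a standard device in metric decomposition (Bartal, 1996). Recentring within data-dependent cells appears in Andoni and Razenshteyn (2015). Appendix A.3 proves the following guarantee.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $\gamma\in(0,1/3)$ be fixed, and let $p\ge1$ and $\kappa\ge1$ be arbitrary, with $\kappa$ known. The screened JTT method, halted after $m^{2-\gamma}p^{C_1}$ operations, is consistent on $\mathcal P(\kappa,\delta)$ whenever*

$$\delta\ge1000\,\psi(\kappa p^{4\gamma}L^6).$$

The running time does not depend on $\kappa$ or on the size of the coefficients.

## 4 Example

Let $p=m^{o(1)}$ and $L=p^{o(1)}$; for instance, take $p=\lceil\exp\sqrt{\log m}\,\rceil$. Let $\kappa=\lceil p^a\rceil$ and $\delta=p^b$ for rational constants $a\ge0$ and $b>0$, and put

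$$b_*(a)=\max\{(1+a)/2,\ a\}.$$

**Corollary 2.** *In this setting, the following statements hold on $\mathcal P(\kappa,\delta)$.*

1. *If $b\le1/2$, no method is consistent.*
2. *If $1/2<b\le b_*(a)$, the JTT method is consistent and takes time $m^{2+o(1)}$. Under Assumption OV, no consistent method takes time $O(m^{2-\gamma})$ for any $\gamma>0$.*
3. *If $b>b_*(a)$, a consistent method takes time $O(m^{2-\gamma})$ for some $\gamma>0$.*

The first statement follows from the statistical lower bound quoted in Section 2. The second follows from Proposition 1 and Theorem 1, because $\psi(\kappa L)\ge\sqrt L\,p^{b_*(a)}$. The third follows from Theorem 2, because $\psi(\kappa p^{4\gamma}L^6)\le p^{b_*(a)+4\gamma+o(1)}$ and $p^{C_1}=m^{o(1)}$.

The middle range is nonempty for every $a>0$. For instance, if the Gram matrices agree up to a factor $\sqrt p$, the JTT method succeeds for all $b>1/2$. Under Assumption OV, a method with an exponent below 2 exists if and only if $b>3/4$.

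## 5 Conclusion

A suitably tuned JTT method attains the minimax separation for arbitrary designs. Under Assumption OV and for $\log m\ll p\le m^{1/3}$, no method can share this property and lower the exponent 2 of $m$. In the setting of Section 4, the separation needed to lower the exponent is $\sqrt{\kappa p}+\kappa$, up to a factor $p^{o(1)}$.

Some questions remain open. Theorem 1 concerns the exponent of $m$, and does not show that the factor $p^3$ in the cost of the JTT method is necessary. For $\kappa=1$, it gives nothing beyond the statistical bound. For a prescribed $\gamma$, the two theorems differ by a factor of order at most $p^{4\gamma}\log^5m$. Finally, the screened method serves to show that the lower bound is nearly tight. It relies on fast rectangular matrix multiplication, and we have neither implemented it nor analysed its rounding errors.

## Appendix

Throughout, $m$ is sufficiently large. We take $\sigma=1$, which only fixes the unit of measurement.

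### A.1 The proof of Proposition 1

For $z\sim N_p(0,I_p)$ and $x>0$, Lemma 1 of Laurent and Massart (2000) gives

$$\mathrm P(\|z\|^2\ge p+2\sqrt{px}+2x)\le e^{-x},\qquad \mathrm P(\|z\|^2\le p-2\sqrt{px})\le e^{-x}.\tag{A.1}$$

Write $u\sim\chi^2(p,d)$ as $\|z+\nu\|^2$ with $\|\nu\|^2=d$. With probability at least $1-2m^{-9}$, we have $2|z'\nu|\le2\sqrt{18Ld}\le d/2+36L$. Taking $x=9L$ in (A.1), we obtain

$$\mathrm P\big(|u-p-d|>d/2+54\psi(L)\big)\le4m^{-9}.\tag{A.2}$$

Let $\zeta=\min(1/2,\sqrt{L/p})$. By Chebyshev's inequality and $N\ge\max(m,p)$,

$$\mathrm P(|s^2-1|>\zeta)\le\max(8/m,\,2/L).\tag{A.3}$$

With probability $1-o(1)$, the event in (A.3) does not occur, and the event in (A.2) occurs for none of the variables $s^2U_{k\ell}$. If $\beta_k=\beta_\ell$, it follows that

$$U_{k\ell}\le(1+2\zeta)\{p+54\psi(L)\}\le p+110\psi(L).$$

If $\beta_k\neq\beta_\ell$, it follows that

$$U_{k\ell}\ge(1-\zeta)\{p+246\psi(L)\}\ge p+122\psi(L).$$

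Thus all pairs are decided correctly. ∎

### A.2 The proof of Theorem 1

We use Theorem 3.1 of Rubinstein (2018), in the following form.

**Lemma A.1.** *For $2\le T_0\le d$, there is a protocol of the following kind, in which Alice holds $x\in\{0,1\}^d$, Bob holds $y\in\{0,1\}^d$, and both compute in time polynomial in $d$. Alice receives an advice string of $O(d\log T_0/T_0)$ bits. The players then toss $O(\log d)$ shared coins. Bob sends a message of $O(T_0\log T_0)$ bits, determined by $y$ and the coins, and Alice accepts or rejects. If $x'y=0$, some advice string makes her accept for all outcomes of the coins. If $x'y\ne0$, she rejects with probability at least $1/2$ for every advice string.*

Let $\eta=\gamma/20$, and let $C$ be the constant of Assumption OV for $\varepsilon=\gamma/2$. Consider two lists of $n$ vectors of dimension $d=\lceil C\log n\rceil$, and assign one group to each vector, so that $m=2n$. We may assume that no vector is zero.

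Fix a constant $T_0$ so large that there are at most $m^\eta$ advice strings. The number $D$ of possible messages of Bob then depends only on $\gamma$. Put

$$\lambda=\frac1{8(D+2)},\qquad C_\gamma=\frac{48}\lambda,\qquad c_\gamma=\frac{\lambda\eta}4 .$$

Suppose that a method with running time $O(m^{2-\gamma})$ succeeds with probability at least $m^{-\eta}$ on every model of the restricted form in the theorem. We describe a random trial that finds an orthogonal pair with probability at least $m^{-5\eta-o(1)}$ whenever one exists.

*Isolating one pair.* We subsample in the manner of Valiant and Vazirani (1986). Draw $u$ and $v$ independently and uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$. Keep each vector of the first list with probability $2^{-u}$, and each vector of the second with probability $2^{-v}$. Replace every discarded vector by the all-ones vector, which is orthogonal to no nonzero vector.

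If each of $h\ge1$ items is kept with probability $2^{-\lceil\log_2h\rceil}$, exactly one is kept with probability at least $1/(2e)$. Apply this first to the vectors of the first list that have an orthogonal partner, and then to the partners of the survivor. With probability $\Omega(L^{-2})$, exactly one orthogonal pair $(k,\ell)$ remains between the lists.

*Constructing the designs.* Draw an advice string uniformly. With probability at least $m^{-\eta}$, it makes Alice always accept the pair $(k,\ell)$.

Form $q=\lfloor p/(D+2)\rfloor\ge4\lambda p$ disjoint blocks of $D+2$ coordinates. Label the coordinates of each block by the $D$ messages and two extra symbols, A and B. Toss the shared coins independently for each block. Define $F_j\subset\{1,\dots,p\}$ block by block:

- For $j$ in the first list, $F_j$ contains A and all messages that Alice would reject when holding vector $j$.
- For $j$ in the second list, $F_j$ contains B and the message that Bob would send when holding vector $j$.

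Two sets from the same list meet in every block. Two sets from different lists meet in a block exactly when Alice rejects there. Hence $F_k\cap F_\ell=\emptyset$. By Hoeffding's inequality, any other pair meets in fewer than $q/4$ blocks with probability at most $e^{-q/8}\le m^{-3}$. Consequently, with overall probability at least $m^{-\eta-o(1)}$, there is an orthogonal pair $(k,\ell)$ such that

$$F_k\cap F_\ell=\emptyset,\qquad|F_i\cap F_j|\ge\lambda p\quad\text{for all other pairs }\{i,j\}.\tag{A.4}$$

Let $M_j$ be diagonal, with entries $\kappa$ on $F_j$ and 1 elsewhere. Let $X_j$ consist of $M_j^{1/2}$ followed by $p$ zero rows. Then (2) holds, $n_j=2p$ and $N=mp$.

*Simulating the data.* Put

$$\tau=\max\left\{\frac{\eta L}p,\ \sqrt{\frac{\eta L}{\kappa p}}\right\}.$$

Then

$$\min(\tau,\kappa\tau^2)\le\eta L/p\le1/2,\qquad\kappa\tau p\ge\eta\,\psi(\kappa L)/2.\tag{A.5}$$

Draw $\hat\beta_j\sim N_p(0,\tau I_p+M_j^{-1})$ for $j\in V$ and $s^2\sim\chi^2(N)/N$, all independently, and call this law $Q$. Sampling from $Q$ does not require knowledge of $(k,\ell)$. Run the method on these data within its time bound. If it returns one pair and $m-2$ singletons, check whether that pair is an orthogonal pair of the original lists. This ends the trial.

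*Comparison with the model.* Fix designs satisfying (A.4). Let $P$ be the law of the data under (1) when the $\beta_j$ with $j\ne\ell$ are independent $N_p(0,\tau I_p)$ vectors and $\beta_\ell=\beta_k$.

For $\{i,j\}\ne\{k,\ell\}$, we have $\beta_i-\beta_j\sim N_p(0,2\tau I_p)$, and the diagonal matrix $A_{ij}$ has entries $\kappa/2$ on $F_i\cap F_j$. Thus $\delta_{ij}$ is at least $\kappa\tau$ times a $\chi^2(|F_i\cap F_j|)$ variable. By (A.1), (A.4) and (A.5),

$$\delta_{ij}\ge\kappa\tau\lambda p/2\ge c_\gamma\psi(\kappa L),$$

except with probability at most $e^{-\lambda p/16}\le m^{-3}$. The random model therefore has the restricted form in the theorem with probability at least $1/2$. Let $\mathcal E$ be the event that the method returns the pair $\{k,\ell\}$ and $m-2$ singletons. Then $P(\mathcal E)\ge m^{-\eta}/2$.

The laws $P$ and $Q$ differ in only one respect. Under $P$, the $h$th coordinates of $\hat\beta_k$ and $\hat\beta_\ell$ have covariance $\tau$, for each $h$. Since $F_k\cap F_\ell=\emptyset$, one of these two coordinates has variance $\tau+1$, and the other has variance at least $\tau+1/\kappa$. Their correlation $\varrho_h$ satisfies

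$$\varrho_h^2\le\frac{\tau^2}{(\tau+1)(\tau+1/\kappa)}\le\min(\tau,\kappa\tau^2)\le\frac{\eta L}p .$$

The density of a bivariate normal law with correlation $\varrho$, relative to the product of its marginals, has second moment $(1-\varrho^2)^{-1}$ under that product. Different coordinates are independent, so

$$\mathrm E_Q\left[\left(\frac{dP}{dQ}\right)^2\right]=\prod_{h=1}^p\frac1{1-\varrho_h^2}\le e^{2\eta L}=m^{2\eta}.$$

The Cauchy–Schwarz inequality now gives

$$Q(\mathcal E)\ge m^{-2\eta}P(\mathcal E)^2\ge m^{-4\eta}/4 .$$

*Repetition.* One trial finds an orthogonal pair with probability at least $m^{-5\eta-o(1)}$, and it never reports a false one. Hence $\lceil m^{6\eta}\rceil$ trials decide the OV instance with error probability $o(1)$.

Preparing a trial takes time $m^{1+o(1)}p^2\le m^{5/3+o(1)}$. On a word RAM, the same time suffices to sample the rounded data within total variation distance $1/m$, which is negligible compared with $m^{-4\eta}$. The total time is

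$$m^{2-\gamma+6\eta+o(1)}=O(n^{2-\gamma/2}).$$

This contradicts Assumption OV. ∎

### A.3 The proof of Theorem 2

By (A.3), we may condition on a value of $s$ with $1/2\le s^2\le3/2$. This does not change the law of the $\hat\beta_j$. We first study one round. Its cells do not depend on the outcomes of comparisons.

Call a cell that reaches Step 2 a *node*. Each node removes at least one group from all later cells, so there are at most $m$ nodes. Identify group $j$ with the point $\hat\beta_j$. Call a node *good* if it has the following two properties:

- Every closed halfspace containing $c$ contains at least $\rho|B|$ points of $B$.
- Every halfspace containing at most half of $S$ contains at most $2|B|/3$ points of $B$.

Halfspaces cut at most $(m+1)^{p+1}$ different subsets from $B$. By the inequality of Hoeffding (1963) for sampling without replacement, the proportions of $S$ and $B$ in each such subset differ by at most $\rho$, except with probability at most $2(m+1)^{p+1}e^{-2t\rho^2}\le m^{-10}$. If the centerpoint algorithm also succeeds, the node is good. Hence, for any data, all nodes are good with probability at least $1-2m^{-9}$.

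Call a node *regular* if it and all its ancestors are good. The threshold in Step 4 is at least $\mu$, so $|B_1|\le2|B|/3$ at a good node. It follows that

$$\text{each group is placed in }B_1\text{ by at most }\log_{3/2}m\le3L\text{ regular nodes.}\tag{A.6}$$

Call an ordered pair $(k,\ell)$ of distinct groups in a leaf an *outlier* if $|G_{k\ell}(c)|>T$.

**Lemma A.2.** *For any data, the expected total number of outliers in leaves declared by regular nodes is $O(m^{4/3}p^2L)$.*

*Proof.* Condition on $B$, $S$ and $c$ at a regular node. For $i\in B\setminus S$, let $o_i$ be the number of $k\in B\setminus(S\cup\{i\})$ with $|G_{ki}(c)|>T$. Put $Z=\sum_io_i$. If the node declares a leaf, that leaf has at most $Z$ outliers.

Suppose instead that Step 4 is performed with a given $i$. Since $t$ is odd, reversing the sign of $w$ reverses the sign of $\mu$. There are two cases.

- If $|\mu|\le T/2$, the threshold is at most $T$ for both signs. Every group counted by $o_i$ enters $B_1$ for one of the signs, so $\mathrm E|B_1|\ge o_i/2$.
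- If $|\mu|>T/2$, the threshold is negative for one of the signs. For that sign, $B_1$ contains all $j\in B'$ with $z_j\ge0$. There are at least $\rho|B|-t-1\ge\rho|B|/2$ such groups, so $\mathrm E|B_1|\ge\rho o_i/4$.

Averaging over $i$, the conditional mean of $|B_1|$ in Step 4 is at least $\rho Z/(4m)$. Set $B_1=\emptyset$ at a node that declares a leaf. The coin in Step 3 is independent of $Z$. With all sums restricted to regular nodes, we therefore have

$$\mathrm E\sum_{\text{leaves}}Z=\pi\,\mathrm E\sum_{\text{nodes}}Z\le\frac\pi{1-\pi}\cdot\frac{4m}\rho\,\mathrm E\sum_{\text{nodes}}|B_1| .$$

By (A.6), the last sum is at most $3mL$. ∎

The centres and directions depend on the data. The next lemma shows that this dependence does no harm.

**Lemma A.3.** *With probability $1-O(m^{-6})$ over the data and the round, the following bounds hold at every node, where $R_j=\|\beta_j-c\|_j$. For all $j\in B'$,*

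$$\big|\,\|\hat\beta_j-c\|_j^2-p-R_j^2\,\big|\le R_j^2/2+54\psi(L).\tag{A.7}$$

*For all distinct $k,\ell\in B'$ with $\beta_k=\beta_\ell$,*

$$|(\hat\beta_k-\hat\beta_\ell)'w_i(c)|\le6\sqrt{\kappa L},\tag{A.8}$$

$$G_{k\ell}(c)\ge\frac{R_\ell^2-5R_\ell\sqrt L}{\|\hat\beta_\ell-c\|_\ell}-5\sqrt{\kappa L}.\tag{A.9}$$

*Proof.* Index the cells by binary words, and draw the random choices for each word in advance. In particular, give each word a random ordering of $V$. Let $S$ consist of the first $t$ members of $B$ in this ordering, and let $i$ be the next member.

Fix a set $W$ of one or two groups. Perform an auxiliary run of Steps 1–4 on $V\setminus W$ with the same random choices, replacing the test in Step 1 by $|B|+|W|\le m_1$. This run has at most $m$ nodes and is independent of $(\hat\beta_j)_{j\in W}$.

Suppose that $W\subset B'$ at a node of the actual run. Then no member of $W$ was drawn in Step 2 there or at any ancestor. By induction along the path, the auxiliary run has the cell $B\setminus W$ at the same word, with the same $S$, $i$, $c$ and threshold. It therefore suffices to prove that each bound fails with probability $O(m^{-9})$ when $c$ and $w_i(c)$ are fixed. A union bound over $W$ and the auxiliary nodes then gives the lemma.

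For fixed $c$, (A.7) is (A.2). By (2), for all $j$ and $h$,

$$w_j(c)'M_h^{-1}w_j(c)\le\kappa\,w_j(c)'M_j^{-1}w_j(c)\le\kappa .$$

The variable in (A.8) is thus centred normal with variance at most $2\kappa$, which proves (A.8). Finally, put $e_j=\hat\beta_j-\beta_j$. Since $\beta_k=\beta_\ell$,

$$G_{k\ell}(c)=\frac{R_\ell^2+(\beta_\ell-c)'M_\ell e_\ell}{\|\hat\beta_\ell-c\|_\ell}+e_k'w_\ell(c).$$

The random term in the numerator is $N(0,R_\ell^2)$. Given $e_\ell$, the last term is centred normal with variance at most $\kappa$. The normal tail bound proves (A.9). ∎

Let $\Omega$ be the event that all nodes of the round are good and that (A.7)–(A.9) hold at all of them.

**Lemma A.4.** *Fix data for which the rule of Proposition 1 decides every pair correctly, and fix distinct $k,\ell$ with $\beta_k=\beta_\ell$. The probability that $\Omega$ occurs and the edges recorded in the round do not connect $k$ and $\ell$ is at most $4/5$.*

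*Proof.* Follow the cells that contain both groups. If they reach a cell of size at most $m_1$, or if either is drawn in Step 2, they are compared directly. Otherwise they are separated in Step 4 or reach the same leaf.

We first bound the probability of separation. Consider a regular node that performs Step 4, has $k,\ell\in B'$, and satisfies (A.8). Condition on everything before $\xi$ is drawn. The event $\xi\ge T/2$ has probability $\exp(-L^{5/4}/2)$. Outside this event, $j\in B_1$ if and only if $\xi>T/2+\mu-z_j$.

By (A.8), the values of $T/2+\mu-z_j$ for $j=k$ and $j=\ell$ differ by at most $6\sqrt{\kappa L}\le9L^{-5/4}\,\mathrm E\xi$. An exponential variable satisfies $\mathrm P(x<\xi\le x+h)\le(h/\mathrm E\xi)\,\mathrm P(\xi>x)$ for all real $x$ and $h\ge0$. Hence

$$\mathrm P(k,\ell\text{ are separated here})\le9L^{-5/4}\,\mathrm P(k\in B_1\text{ or }\ell\in B_1)+2e^{-L^{5/4}/2}.$$

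Sum over these nodes and use (A.6). The probability that $\Omega$ occurs and the two groups are separated is at most $54L^{-1/4}+2me^{-L^{5/4}/2}=o(1)$.

Now suppose that $\Omega$ occurs and that both groups lie in a leaf $(B',c)$. Note that $\delta\ge1000\psi(L)$.

*Case 1: $R_\ell^2<\delta/8$.* If $j\in B'$ and $\beta_j\ne\beta_\ell$, then (3) gives $R_j^2\ge7\delta/8$. By (A.7),

$$\|\hat\beta_j-c\|_j^2-\|\hat\beta_\ell-c\|_\ell^2\ge\frac{7\delta}{16}-\frac{3\delta}{16}-108\psi(L)>0 .$$

The minimizer in Step 5 therefore belongs to the cluster of $k$ and $\ell$, and that step connects them.

*Case 2: $R_\ell^2\ge\delta/8$.* Put $x=\kappa p^{4\gamma}L^6$, so that $R_\ell^2\ge125\psi(x)$. Then $R_\ell\ge10\sqrt L$. Moreover, (A.7) gives $\|\hat\beta_\ell-c\|_\ell^2\le p+2R_\ell^2\le3\max(p,R_\ell^2)$. By (A.9),

$$G_{k\ell}(c)\ge\frac{\min(R_\ell^2/\sqrt p,\ R_\ell)}{2\sqrt3}-5\sqrt{\kappa L}\ge\sqrt{\frac{125x}{12}}-5\sqrt{\kappa L}\ge2s\sqrt x=2p^{2\gamma}T .$$

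If $k$ and $\ell$ share a block, they are compared. Otherwise let $k\in I$ and $\ell\in J$. The coefficient of $\epsilon_k\epsilon_\ell$ in $H_{IJ}$ is at least $(2p^{2\gamma})^r\ge gL^2$. With the other signs fixed, this coefficient is the average of $\epsilon_k\epsilon_\ell H_{IJ}$ over the four values of $(\epsilon_k,\epsilon_\ell)$. At least one of the four values thus gives $|H_{IJ}|\ge gL^2$. The signs are independent of the cells and of $\Omega$, so the pair is compared with conditional probability at least $1/4$.

The probability in the lemma is therefore at most $3/4+o(1)$. ∎

*Correctness.* By Proposition 1, the rule decides all pairs correctly with probability $1-o(1)$. In that case no recorded edge joins different clusters. The event $\Omega$ occurs in all rounds with probability $1-O(Lm^{-6})$. Given the data, the rounds are independent. By Lemma A.4, the probability that these events all occur and some pair in a common cluster remains unconnected is at most $m^2(4/5)^{20L}=o(1)$.

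*Running time.* It remains to show that the time limit is exceeded with probability $o(1)$. We bound the expected cost of one round on the event that all nodes are good, omitting factors $m^{o(1)}$ and absolute powers of $p$.

Because of Step 3, a group belongs to at most $1/\pi$ nodes in expectation. Steps 2–5 therefore cost $m/\pi=m^{5/3}$. Step 1 makes at most $mm_1$ comparisons, and the comparisons within blocks number at most $mg$.

Every leaf has at least $\sqrt m\ge g$ groups, so there are at most $m_2=\lceil2m/g\rceil$ blocks in all. Using tensor powers, we have

$$H_{IJ}=\Big\langle\sum_{k\in I}\epsilon_k(\hat\beta_k-c)^{\otimes r},\ \sum_{\ell\in J}\epsilon_\ell\{w_\ell(c)/T\}^{\otimes r}\Big\rangle .$$

All the $H_{IJ}$ are thus entries of one product of an $m_2\times p^r$ matrix and a $p^r\times m_2$ matrix. By the minimality of $r$ and by (4),

$$p^r\le p\,(gL^2)^{1/(2\gamma)}\le p\,m_2^{0.3}.$$

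Forming the two matrices costs at most $m^{1.3}$. Le Gall (2012) showed that an $n\times\lfloor n^{0.3}\rfloor$ matrix and an $\lfloor n^{0.3}\rfloor\times n$ matrix can be multiplied in $O(n^{2+\varepsilon})$ arithmetic operations, for every $\varepsilon>0$. The product therefore costs $m^{2-\gamma'+\varepsilon}$.

Suppose that $I\times J$ contains no outlier, so that all coefficients of $H_{IJ}$ lie in $[-1,1]$. By Hoeffding's inequality, each inner sum over $\ell\in J$ has modulus at most $L\sqrt g$, except with probability at most $2e^{-L^2/2}$. A second application, to the sum over $k\in I$, gives

$$\mathrm P(|H_{IJ}|\ge gL^2)\le2(g+1)e^{-L^2/2}.$$

Such pairs of blocks contribute a negligible expected cost. Each outlier causes at most $g^2$ comparisons, so by Lemma A.2 the remaining pairs of blocks cost $m^{4/3+\gamma'}\le m^{5/3}$.

Since $\gamma'<1/3$, the expected cost of all rounds on the event that all nodes are good is at most $m^{2-\gamma'+\varepsilon+o(1)}p^{C_1}$, for an absolute constant $C_1$. Take $\varepsilon<\gamma'-\gamma$. By Markov's inequality, the limit $m^{2-\gamma}p^{C_1}$ is exceeded with probability $o(1)$. All bounds are uniform over $\mathcal P(\kappa,\delta)$, which completes the proof. ∎
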